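# The Degree of Mis-specification of the Koopman Operator for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for kernel-based Koopman learning in the mis-specified setting assume that the Koopman operator is Hilbert–Schmidt from a reproducing kernel Hilbert space (RKHS) $\mathcal H$ into an intermediate space $[\mathcal H]^\beta$. We ask which nonlinear systems satisfy this assumption for the Gaussian kernel, and with which $\beta$. For a map observed on a bounded region, with arbitrary additive noise, some $\beta>0$ is admissible if and only if the map is a polynomial. For a polynomial of degree $D$ with bounded or Gaussian noise, the critical exponent is $1/D$. For a diffusion with a dissipative polynomial drift of degree $D\ge3$, it is $2/(D+1)$ on a bounded region and $0$ under the invariant measure. These exponents give the exact convergence rates of online learning from independent snapshots. When the exponent is $0$, no data sequence, stable step-size rule or sparsification budget yields a polynomial rate.

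**Keywords.** Koopman operator, Gaussian kernel, conditional mean embedding, source condition, entire function, stochastic approximation

## 1 Introduction

A Markov kernel $P$ on $\mathbb R^d$ acts on observables through its Koopman operator,
$$(Kg)(x)=\int g(y)\,P(dy|x).$$
Kernel methods estimate the restriction of $K$ to an RKHS $\mathcal H$. Their analysis is simplest when $K\mathcal H\subseteq\mathcal H$, but for the Gaussian kernel this is very restrictive. Among deterministic maps, only affine ones leave $\mathcal H$ invariant [3, 4]. Invariance also holds for a class of linear stochastic differential equations [5]; see [6] for a recent account.

Hou, Sanjari, Dahlin, Koppel and Bose [1], building on [2], replace invariance by the condition
$$K\in \mathrm{HS}(\mathcal H,[\mathcal H]^\beta)\quad\text{for some }\beta\in(0,1). \tag{1.1}$$
Here $[\mathcal H]^\beta$ lies between $\mathcal H$ and $L_2(\rho)$ for a base measure $\rho$, and $\beta$ measures the degree of mis-specification. Under (1.1) they analyze a sparse stochastic operator gradient descent (SOGD), which they illustrate on nonlinear systems with Gaussian kernels. This raises a question. *Which nonlinear systems does (1.1) admit for the Gaussian kernel, and how is $\beta$ read off from the equations of motion?*

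For Sobolev kernels, the intermediate spaces are again Sobolev spaces. For the Gaussian kernel, membership in them is regarded as hard to decide [7]. It is known that a fixed smooth kernel approximates only very smooth functions at a polynomial rate [8], and that this limits what gradient descent can fit [9]. Sharp approximation rates inside $\mathcal H$ are given in [10]. To our knowledge, the critical exponent in (1.1) has not been determined for nonlinear maps or diffusions.

We first relate the exponent to growth in the complex domain (Section 3). This step adapts the Bernstein–Varga link between polynomial approximation and the order of an entire function [11]. We then compute the exponent for maps and for diffusions (Section 4). The result for maps is in the spirit of Pólya's theorem on compositions of entire functions [12], but it assumes only measurability and allows arbitrary additive noise. For diffusions, we bound growth from above by the nested-domain method of Morrey and Nirenberg [13]. The matching lower bound is the main difficulty, and we obtain it by solving the Kolmogorov equation for its Taylor coefficients in decreasing order of degree. Section 5 draws the consequences for SOGD, and Section 6 treats the Langevin and Duffing examples of [1].

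### 1.1 Our Contributions

- We show that $x^+=T(x)+\xi$ can satisfy (1.1) only if $T$ is a polynomial. On a bounded region, with bounded or Gaussian noise, the critical exponent is $1/\deg T$. The known restriction to affine maps is the case of exponent $1$.
- For diffusions with a dissipative polynomial drift of degree $D\geq3$, in any dimension, we show that the exponent is $2/(D+1)$ on bounded regions and $0$ under the invariant measure.
- We show that these exponents are the exact rates of SOGD on independent snapshots. They also give lower bounds for sparse SOGD on every data sequence.

## 2 RKHS Preliminaries

Let $\kappa(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$, with RKHS $\mathcal H$ and feature map $\phi(x)=\kappa(\cdot,x)$. Put $w=\phi(0)$. The functions $wx^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [15, Section 4.4]. Every $g\in\mathcal H$ is entire, and
$$|g(z)|\le \|g\|_{\mathcal H}\,e^{|z|^2}\quad(z\in\mathbb C^d),\qquad \|g\|_{\mathcal H}^2=c_d\int|\hat g(\zeta)|^2e^{|\zeta|^2/2}\,d\zeta. \tag{2.1}$$

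Let $\rho$ be a Borel probability measure on $\mathbb R^d$, and write $\|\cdot\|_\rho$ for the norm of $L_2(\rho)$. The space $\mathcal H$ is dense in $L_2(\rho)$ [15, Section 4.6]. Hence the integral operator of $\kappa$ has an orthonormal eigenbasis $(e_i)$ with eigenvalues $\sigma_i\in(0,1]$. The space $[\mathcal H]^\beta$ consists of the functions $\sum_i a_ie_i$ with finite squared norm $\sum_i\sigma_i^{-\beta}a_i^2$ [16].

The conditional mean embedding $\mu(x)=\int\phi(y)P(dy|x)$ satisfies $Kg(x)=\langle g,\mu(x)\rangle_{\mathcal H}$. For a Hilbert–Schmidt operator $U$ on $\mathcal H$, define
$$\mathcal E(U)=\int\|U\phi(x)-\mu(x)\|_{\mathcal H}^2\,d\rho=\|U^*-K\|^2_{\mathrm{HS}(\mathcal H,L_2(\rho))},$$
$$\mathcal A(\lambda)=\min_U\big\{\mathcal E(U)+\lambda\|U\|_{\mathrm{HS}}^2\big\}.$$
The minimizer is the regularized operator $U_\lambda$ of [1]. Set
$$\underline\beta=\liminf_{\lambda\to0}\frac{\log\mathcal A(\lambda)}{\log\lambda},\qquad \overline\beta=\limsup_{\lambda\to0}\frac{\log\mathcal A(\lambda)}{\log\lambda}.$$

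**Lemma 2.1.** *We have $0\le\underline\beta\le\overline\beta\le1$. Condition (1.1) holds for $0<\beta<\underline\beta$ and fails for $\underline\beta<\beta<1$.*

The proof is in Appendix A. When $\underline\beta=\overline\beta$, we call the common value the *critical exponent* $\beta_\star$. Thus a statement about $\beta_\star$ locates the threshold in (1.1), and also asserts that $\mathcal A(\lambda)=\lambda^{\beta_\star+o(1)}$ without passing to a subsequence.

Two properties follow from the definition of $\mathcal A$. First,
$$\rho\ge c\rho'\ \text{ for some }c>0\quad\Longrightarrow\quad\overline\beta(\rho)\le\overline\beta(\rho'). \tag{2.2}$$
Second, the exponents are unchanged if $\mathcal H$ is given an equivalent Hilbert norm. A finite mixture of Gaussian kernels has the same RKHS as its narrowest component. After rescaling $x$, our results therefore cover every bandwidth and every such mixture.

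**Notation.** $\mathcal P_n$ denotes the polynomials of degree at most $n$, and $B_r$ is the centered ball of radius $r$ in $\mathbb R^d$. We write $f_{[m]}$ for the homogeneous part of degree $m$ of the Taylor series of $f$ at $0$, and $|p|_S$ for the maximum of $|p|$ on the real unit sphere. Cauchy's estimate reads $|f_{[m]}|_S\le r^{-m}\max_{z\in\mathbb C^d,|z|\le r}|f(z)|$. Constants $C\ge1$ may change from line to line. They never depend on running indices or on the observable.

## 3 Studying the Intermediate Spaces via Entire Functions

A subset of $\mathbb C^d$ is *pluripolar* if a plurisubharmonic function that is not identically $-\infty$ equals $-\infty$ on it. Zero sets of nonzero entire functions are pluripolar, and so are countable unions of pluripolar sets. Subsets of $\mathbb R^d$ of positive Lebesgue measure are not [17]. We call $\rho$ *nondegenerate* if it is not concentrated on a pluripolar set. Every measure with a nonzero absolutely continuous part is nondegenerate.

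**Assumption 1.** *The measure $\rho$ has tail index $q\in(2,\infty]$ in the following sense. If $q=\infty$, then $\rho$ is nondegenerate and compactly supported. If $q<\infty$, then $\rho$ has a density between $C^{-1}e^{-C|x|^q}$ and $Ce^{-|x|^q/C}$.*

Put
$$s=\tfrac12-\tfrac1q,\qquad\lambda_n=n^{-2sn}.$$
Since $\mathcal A$ is monotone and $\log\lambda_{n+1}/\log\lambda_n\to1$, both exponents can be computed along $(\lambda_n)$. Call $n$ *$\beta$-good* if $\mathcal A(\lambda_n)\le\lambda_n^\beta$. All large $n$ are $\beta$-good if $\beta<\underline\beta$, and infinitely many are if $\beta<\overline\beta$.

The next two lemmas reduce the problem to polynomial approximation. All results of this section are proved in Appendix B.

**Lemma 3.1.** *Under Assumption 1, there is $r_0\ge1$ such that for $n\ge1$, $p\in\mathcal P_n$, $r_0\le r\le r_0n^{1/q}$ and $z\in\mathbb C^d$,*
$$|p(z)|\le C^n\max\{1,|z|/r\}^n\,\|p\mathbf 1_{B_r}\|_\rho. \tag{3.1}$$

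**Lemma 3.2.** *Under Assumption 1, $\sum_i\sigma_i^a<\infty$ for every $a>0$. If $n$ is $\beta$-good, then for every $g\in\mathcal H$ there is $p\in\mathcal P_n$ with*
$$\|Kg-p\|_\rho\le C^nn^{-\beta sn}\|g\|_{\mathcal H}. \tag{3.2}$$

Define the *order* $\omega$ of $K$ as the infimum of the numbers $a>0$ with the following property: for some $C$, every $Kg$ with $\|g\|_{\mathcal H}\le1$ agrees $\rho$-a.e. with an entire function bounded by $Ce^{C|z|^a}$. Set $\omega=\infty$ if there is no such $a$.

**Theorem 3.3.** *Under Assumption 1,*
$$\underline\beta=\min\Big\{1,\ \max\Big\{0,\ \frac{1/\omega-1/q}{1/2-1/q}\Big\}\Big\}.$$
*Moreover, let $\beta\in(0,1)$ and $1/a_\beta=\beta/2+(1-\beta)/q$. Then $[\mathcal H]^\beta$ contains every real entire function of order less than $a_\beta$, and each of its elements agrees $\rho$-a.e. with an entire function of order at most $a_\beta$.*

On a bounded region, $a_\beta=2/\beta$. Lowering $\beta$ therefore admits faster growth at complex infinity, but it never admits a singularity.

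## 4 Computing the Degree of Mis-specification

### 4.1 Maps with Additive Noise

Consider $X^+=T(X)+\xi$, where $T:\mathbb R^d\to\mathbb R^d$ is Borel measurable and $\xi$ is independent of $X$. Deterministic systems correspond to $\xi=0$. The following result is proved in Appendix C.

**Theorem 4.1.** *Let $\rho$ be nondegenerate.*

*(a) If $T$ does not agree $\rho$-a.e. with a polynomial map, then $\beta_\star=0$ for every law of $\xi$.*

*(b) Let $T$ be a polynomial map of degree $D\ge1$, and let $\rho$ have compact support. Then $\underline\beta\ge1/D$ for every law of $\xi$. If $\xi$ is the sum of a bounded vector and an independent Gaussian vector, either of which may vanish, then*
$$\beta_\star=\frac1D.$$

For deterministic systems on a bounded region, the exponent thus takes only the values $1,\frac12,\frac13,\dots$ and $0$. If $K$ is bounded on $\mathcal H$, then $\omega\le2$ and $\underline\beta=1$, so we recover the restriction to affine maps. For $m$ steps of a polynomial map, the exponent is $1/\deg(T^m)$, which equals $2^{-m}$ for the Hénon map.

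The equality in (b) needs some condition on the noise. If the characteristic function of $\xi$ has compact support, then $\mathbb E\,g(\cdot+\xi)$ is band-limited. In that case $\omega\le D$, and $\underline\beta\ge\min\{1,2/D\}$.

### 4.2 Diffusions

Now let $P$ be the transition kernel over a time $\tau>0$ of
$$dX_t=b(X_t)\,dt+\sqrt{2\theta}\,dW_t,\qquad\theta>0. \tag{4.1}$$

**Assumption 2.** *The drift $b$ is a polynomial of degree $D\ge3$, and $\langle b_{[D]}(x),x\rangle<0$ for all real $x\ne0$.*

This forces $D$ to be odd. It covers $b=-\nabla V$ for every polynomial $V$ of degree at least $4$ with positive definite leading part, but $b$ need not be a gradient. Under Assumption 2 the process does not explode, and it has a unique invariant measure with a smooth positive density. We now state our main result, which is proved in Appendix D.

**Theorem 4.2.** *Let Assumption 2 hold.*

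*(a) If $\rho$ satisfies Assumption 1, then*
$$\beta_\star=\max\Big\{0,\ \frac{1/(D+1)-1/q}{1/2-1/q}\Big\}.$$
*In particular, $\beta_\star=2/(D+1)$ for every nondegenerate $\rho$ with compact support.*

*(b) If $\rho$ is the invariant measure of (4.1), then $\beta_\star=0$.*

The exponent does not depend on the dimension, the noise level $\theta$ or the sampling interval $\tau$. The two theorems also separate two ways in which noise can enter. Noise added after a non-polynomial map never restores (1.1). Noise injected continuously into a dissipative polynomial flow restores it on bounded regions, however weak the noise is.

## 5 Convergence Analysis of Online Learning

Given pairs $(x_t,x_t^+)$, the sparse SOGD algorithm of [1] starts at $U_0=0$ and forms
$$\widetilde U_{t+1}=(1-\lambda\eta_t)U_t+\eta_t\big(\phi(x_t^+)-U_t\phi(x_t)\big)\otimes\phi(x_t).$$
The next iterate $U_{t+1}$ is either $\widetilde U_{t+1}$ or its orthogonal projection onto the subspace generated by the current dictionary. The Koopman estimate is $U_t^*$. We allow $\lambda\ge0$ to vary with $t$, and we impose the stability condition $0<\eta_t\le1/(1+\lambda)$.

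**Theorem 5.1.** *(a) Let $\overline\beta<\beta<1$. There is $t_0=t_0(P,\rho,\beta)$ with the following property. For $t\ge t_0$, every data sequence and every choice of step sizes, regularization and sparsification, every convex combination $U$ of $U_0,\dots,U_t$ satisfies*
$$\mathcal E(U)\ge\tfrac12(2t)^{-\beta/(1-\beta)}.$$
*In particular, $\beta_\star=0$ implies $\mathcal E(U)\ge t^{-o(1)}$.*

*(b) Let Assumption 1 hold, and suppose that $\beta_\star$ exists and is less than $1$. Let the pairs be independent, with $x_t\sim\rho$ and $x_t^+\sim P(\cdot|x_t)$, and use no sparsification. For deterministic step sizes and regularization, both $U_t$ and $\overline U_t=t^{-1}\sum_{l<t}U_l$ have expected error at least $t^{-\beta_\star-o(1)}$. With $\eta_t=1/2$ and $\lambda=0$,*
$$\mathbb E\,\mathcal E(\overline U_t)=t^{-\beta_\star+o(1)}.$$

The proof is in Appendix E. Part (a) uses the slow growth of gradient iterates, as in [9], and part (b) uses a bias–variance calculation of the kind in [14]. These arguments are standard. The new input is the two-sided control of $\mathcal A$ from Section 4, which gives the rate $t^{-1/D+o(1)}$ for nonlinear polynomial maps and $t^{-2/(D+1)+o(1)}$ for diffusions on bounded regions.

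The authors of [1] ask how their method compares with batch estimation. Suppose that $\sigma_i=O(i^{-1/p})$, that $[\mathcal H]^a$ embeds continuously in $L_\infty(\rho)$, and that (1.1) holds, where $p<a<\min\{1,\beta+p\}$. Then [2, Theorem 2] states that ridge regression on $t$ independent pairs, with $\lambda\asymp t^{-1/(\beta+p)}$, has error $O_{\mathbb P}(t^{-\beta/(\beta+p)})$. For $q=\infty$, Lemma 3.2 and Theorem 3.3 allow $p$ and $a$ to be arbitrarily small, the embedding being continuous by the closed graph theorem. Hence, when $0<\beta_\star<1$, batch estimation attains $t^{-1+\epsilon}$ for every $\epsilon>0$, while the best exponent for SOGD on the same data is $\beta_\star$.

## 6 Applications

### 6.1 A Noisy Quadratic Map

Let $X^+=X^2/2+\xi$ on $[-1,1]$, with $\xi$ uniform on $[-\frac12,\frac12]$. The transition density equals $1$ on $[0,\frac12]$ from every state, so the chain is uniformly geometrically ergodic. Its invariant measure is absolutely continuous, and Theorem 4.1 gives $\beta_\star=1/2$. This nonlinear chain satisfies both the ergodicity and the regularity assumptions of [1], although $\mathcal H$ is not invariant.

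### 6.2 Four-Well Langevin Dynamics

The illustrative example in [1] is (4.1) with $b=-\nabla V$ and $V=(x_1^2-1)^2+(x_2^2-1)^2$, learned with a mixture of two Gaussian kernels. Here $D=3$. For $\rho$ uniform on the sampling window $[-2,2]^2$, Theorem 4.2 gives $\beta_\star=1/2$.

The trajectory analysis in [1] takes $\rho$ to be the invariant measure. For that choice $\beta_\star=0$. Thus (1.1) fails for every $\beta$, and sparse SOGD has no polynomial rate in the error $\mathcal E$.

### 6.3 The Duffing Oscillator

Consider $\dot z=v$, $\dot v=-\delta v+z-z^3$ with $\delta>0$, and let $\rho$ be uniform on $[-2,2]^2$. The time-$\tau$ map $T=(T_1,T_2)$ is real analytic. If it agreed $\rho$-a.e. with a polynomial, it would be one everywhere.

Suppose this is so, and let $\partial$ denote differentiation along the vector field. Since $T$ commutes with the flow,
$$T_2=\partial T_1,\qquad \partial^2T_1+\delta\,\partial T_1=T_1-T_1^3.$$
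Give $z$ weight $1$ and $v$ weight $2$, so that $\partial$ raises weighted degree by at most $1$. The weighted degree $k$ of $T_1$ then satisfies $3k\le k+2$. Hence $T=(az+c,av)$, with $a\neq0$. Comparing coefficients of $z^3$ gives $a^2=1$, whereas the Jacobian determinant of $T$ is $e^{-\delta\tau}$.

This contradiction shows that $\beta_\star=0$ for every $\tau>0$. By Theorem 5.1, the error of Gaussian-kernel SOGD decays more slowly than every power of $t$, however the samples are chosen.

## 7 Discussions and Conclusions

For the Gaussian kernel and the systems considered here, the degree of mis-specification is determined by an algebraic degree and by the tails of the base measure. For maps, relaxing invariance to (1.1) enlarges the admissible class from affine maps to polynomial maps and no further. For dissipative polynomial diffusions, the relaxation succeeds on bounded regions and fails at equilibrium.

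Several points remain open. We do not decide whether (1.1) holds at $\beta=\beta_\star$, and we do not treat non-polynomial drifts or degenerate diffusions. The exact rate in Theorem 5.1(b) is for independent snapshots; along trajectories we prove only the lower bound (a). Finally, our lower bounds are asymptotic, and they concern the whole operator at a fixed bandwidth. They are consistent with the accurate recovery of a few eigenfunctions reported in [1].

## Appendix A. Proof of Lemma 2.1

Put $\mu_i=\int e_i\,\mu\,d\rho\in\mathcal H$. Minimizing coordinate by coordinate gives
$$\mathcal A(\lambda)=\sum_i\frac{\lambda}{\lambda+\sigma_i}\|\mu_i\|^2,\qquad\text{while}\qquad\|K\|^2_{\mathrm{HS}(\mathcal H,[\mathcal H]^\beta)}=\sum_i\sigma_i^{-\beta}\|\mu_i\|^2. \tag{A.1}$$
Since $0<\|\mu(x)\|\le1$, we have $\lambda/C\le\mathcal A(\lambda)\le1$ for $\lambda\le1$. This gives the range of the exponents.

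If (1.1) holds, then $\lambda/(\lambda+\sigma)\le(\lambda/\sigma)^\beta$ yields $\mathcal A(\lambda)=O(\lambda^\beta)$, so $\beta\le\underline\beta$. Conversely, $\sum_{\sigma_i\le\lambda}\|\mu_i\|^2\le2\mathcal A(\lambda)$. The second sum in (A.1) is therefore at most $C\sum_{k\ge0}2^{k\beta}\mathcal A(2^{-k})$, which is finite for $\beta<\underline\beta$. ∎

## Appendix B. Proof of Results in Section 3

### B.1 Proof of Lemma 3.1

We use the Bernstein–Walsh–Siciak inequality [17, Chapter 5]: if $E\subset\mathbb C^d$ is compact and not pluripolar, then
$$|p(z)|\le C_E^n\max\{1,|z|\}^n\max_E|p|\qquad(p\in\mathcal P_n,\ z\in\mathbb C^d).$$

Let $q=\infty$, and choose $r_0\geq1$ with $\operatorname{supp}\rho\subset B_{r_0}$. By nondegeneracy, $\|\cdot\|_\rho$ is a norm on $\mathcal P_n$. Let $F_n$ be the sum of squares of an orthonormal basis of $\mathcal P_n$. Then $|p|^2\le F_n\|p\|_\rho^2$ on $\mathbb R^d$, and $\int F_n\,d\rho\le(n+1)^d$. Hence $\sum_n(n+1)^{-d-2}F_n<\infty$ a.e. The compact sets
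$$E_M=\{x\in\operatorname{supp}\rho:F_n(x)\le M(n+1)^{d+2}\text{ for all }n\},\qquad M\in\mathbb N,$$
thus have a union of full measure. One of them is not pluripolar, and the inequality above for that set gives (3.1).

Let $q<\infty$ and $r_0=1$. Apply the first case to $p(r\,\cdot)$ and the uniform measure on $B_1$. The claim follows because the density of $\rho$ is at least $C^{-n}$ on $B_r$ when $r^q\le n$. ∎

### B.2 Proof of Lemma 3.2

Assumption 1 gives $\||x|^m\|_\rho\le C^mm^{m/q}$. We also use repeatedly that, for $c>0$,
$$\sum_{m>n}C^mm^{-cm}\le C^nn^{-cn}\sum_{l\ge1}C^ll^{-cl}.$$
For $h\in\mathcal H$, (2.1) and Cauchy's estimate at radius $\sqrt m$ give $|h_{[m]}|_S\le e^mm^{-m/2}\|h\|_{\mathcal H}$. The Taylor polynomial $p$ of $h$ of degree $n$ therefore satisfies
$$\|h-p\|_\rho\le C^nn^{-sn}\|h\|_{\mathcal H}. \tag{B.1}$$
So the inclusion $\mathcal H\to L_2(\rho)$ is within $C^nn^{-sn}$ of an operator of rank at most $(n+1)^d$. Thus $\sigma_i\le C^nn^{-2sn}$ for $i>(n+1)^d$, which proves the first claim.

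If $n$ is $\beta$-good, then $h=U_{\lambda_n}^*g$ satisfies
$$\|h-Kg\|_\rho\le\lambda_n^{\beta/2}\|g\|_{\mathcal H},\qquad\|h\|_{\mathcal H}\le\lambda_n^{(\beta-1)/2}\|g\|_{\mathcal H}.$$
Combining these bounds with (B.1) gives (3.2). ∎

### B.3 Proof of Theorem 3.3

*(Step 1)* Suppose $\max\{\omega,2\}<a<q$. The entire extension of $Kg$ is unique, by nondegeneracy. The Taylor coefficients of $Kg/w$ are therefore linear in $g$. By Cauchy's inequality on polydiscs of radius $m^{1/a}$, they are represented by vectors $c_\alpha\in\mathcal H$ with $\|c_\alpha\|\le C^{m+1}m^{-m/a}$, where $m=|\alpha|$. Since $\mathcal H$ is separable, $\mu(x)=\sum_\alpha c_\alpha w(x)x^\alpha$ a.e.

The operator $U=\sum_{|\alpha|\le n}c_\alpha\otimes(wx^\alpha)$ satisfies
$$\|U\|_{\mathrm{HS}}^2=\sum_{|\alpha|\le n}\alpha!\,\|c_\alpha\|^2\le C^nn^{n(1-2/a)},\qquad\mathcal E(U)^{1/2}\le\sum_{m>n}C^mm^{-m(1/a-1/q)}.$$
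Hence $\mathcal A(\lambda_n)\le C^nn^{-2n(1/a-1/q)}$, and $\underline\beta\ge(1/a-1/q)/s$.

*(Step 2)* Suppose $0<\beta<\underline\beta$, and put $1/a=1/q+\beta s$. For $\|g\|_{\mathcal H}\le1$ and all large $n$, choose $p_n$ as in (3.2). Applying (3.1) with $r=r_0n^{1/q}$ gives
$$|p_n(z)-p_{n-1}(z)|\le C^nn^{-\beta sn}+C^nn^{-n/a}|z|^n.$$
Thus $p_n$ converges locally uniformly to an entire function bounded by $Ce^{C|z|^a}$, which equals $Kg$ a.e. So $1/\omega\ge1/q+\beta s$. Together with Step 1, this proves the formula.

*(Step 3)* These arguments use only that $K$ is a nonzero Hilbert–Schmidt operator from a separable Hilbert space into $L_2(\rho)$. Applying them and Lemma 2.1 to the operator $\mathbb R\to L_2(\rho)$, $1\mapsto f$, gives the description of $[\mathcal H]^\beta$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Proof of Part (a)

Suppose $0<\beta<\overline\beta$. We show that $T$ agrees a.e. with a polynomial.

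For large $M$, the normalized restriction of $\rho$ to $\{|x|\le M,\ |T(x)|\le M\}$ is nondegenerate. By (2.2), its exponent $\overline\beta$ also exceeds $\beta$. Polynomials that represent $T$ on two such sets coincide. We may therefore assume that $q=\infty$ and that $T$ is bounded. Let $f=T_1$; the other components are treated identically. Let $n$ be large and $\beta$-good, and put $k_*=\lfloor\beta n/8\rfloor$.

*(Step 1) The powers of $f$ are close to polynomials of degree $n$.* Let $\psi$ be the characteristic function of $\xi$, and choose $a>0$ with $|\psi|\ge1/2$ on $B_a$. By (3.1) for the uniform measure on $B_a$ and Cauchy's estimate, the functional $p\mapsto\partial_1^kp(0)$ on $\mathcal P_n\subset L_2(B_a)$ has norm at most $C^nk!$. Let $\chi_k$ represent it. For $1\le k\le k_*$, put
$$g_k(y)=\operatorname{Re}\Big[i^{-k}\int_{B_a}\frac{\chi_k(\zeta)}{\psi(\zeta)}e^{i\zeta\cdot y}\,d\zeta\Big].$$
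By (2.1), $\|g_k\|_{\mathcal H}\le C^nk!$. Averaging over the noise cancels $\psi$, so
$$Kg_k(x)=\operatorname{Re}\Big[i^{-k}\int_{B_a}\chi_k(\zeta)e^{i\zeta\cdot T(x)}\,d\zeta\Big].$$
Replacing the exponential by its Taylor polynomial of degree $n$ in $\zeta$ shows that $|Kg_k-f^k|\le C^nk!/n!$. Since $k!\le n^{\beta n/8}$, (3.2) provides $p_k\in\mathcal P_n$ with
$$\|f^k-p_k\|_\rho\le C^nn^{-3\beta n/8},\qquad1\le k\le k_*. \tag{C.1}$$

*(Step 2) The relations between powers extend to a large complex ball.* We have $\|p_k\|_\rho\le C^n$, so (3.1) gives $|p_k(z)|\le C^n\max\{1,|z|\}^n$. For $k<k_*$, the polynomial
$$p_{k+1}-p_1p_k=(p_{k+1}-f^{k+1})+f(f^k-p_k)+p_k(f-p_1)$$
has degree at most $2n$ and $L_2(\rho)$-norm at most $C^nn^{-3\beta n/8}$. Put $R=n^{\beta/8}$. For $|z|\le R$ and large $n$, (3.1) gives
$$|p_{k+1}(z)-p_1(z)p_k(z)|\le C^nn^{-\beta n/8}\le1.$$

*(Step 3) This bounds the degree.* If $|z|\le R$ and $|p_1(z)|\ge2$, induction gives $|p_k(z)|\ge(|p_1(z)|/2)^k$ for $k\le k_*$. Since $|p_{k_*}(z)|\le(CR)^n$ and $n/k_*\le9/\beta$ for large $n$, we obtain
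$$\max_{|z|\le R}|p_1(z)|\le CR^{9/\beta}.$$
Hence $|(p_1)_{[m]}|_S\le CR^{9/\beta-m}$. As $n\to\infty$ through good values, the sum of the parts of $p_1$ of degree greater than $9/\beta$ tends to zero uniformly on $\operatorname{supp}\rho$. By (C.1), $f$ lies in the $L_2(\rho)$-closure of the finite-dimensional space $\mathcal P_{\lfloor9/\beta\rfloor}$. It is therefore a polynomial a.e. ∎

### C.2 Proof of Part (b)

Translations are isometries of $\mathcal H$. Thus $Kg=h\circ T$, where $h=\mathbb E\,g(\cdot+\xi)$ has norm at most $\|g\|_{\mathcal H}$. By (2.1), $\omega\le2D$, and Theorem 3.3 gives $\underline\beta\ge1/D$.

For the reverse bound we may assume $D\ge2$ and $\deg T_1=D$. Write $\xi=\xi'+\xi''$ with $\xi'$ bounded and $\xi''\sim N(0,\Gamma)$. Let $0<\beta<\overline\beta$, let $n$ be large and $\beta$-good, and put $k=\lfloor n/D\rfloor+1$. Define
$$h_0(y)=y_1^k\,w(y)\sum_{j\le n}\frac{(|y|^2/2)^j}{j!}=\sum_{|\gamma|\le n}\frac{w(y)\,y_1^k\,y^{2\gamma}}{2^{|\gamma|}\gamma!}.$$
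The terms on the right are orthogonal in $\mathcal H$. Each has squared norm at most $2^{2n+k}k!$, because $(2\gamma_1+k)!\le2^{2n+k}(2\gamma_1)!\,k!$ and $(2\gamma)!\le4^{|\gamma|}(\gamma!)^2$. Hence $\|h_0\|_{\mathcal H}\le C^nn^{n/(2D)}$.

Let $\ell^2=1+2\|\Gamma\|$ and $h(y)=\ell^kh_0(y/\ell)$. Define $g$ by $\hat g(\zeta)=\hat h(\zeta)e^{\zeta^\top\Gamma\zeta/2}$. Then $\mathbb E\,g(y+\xi'')=h(y)$, and (2.1) gives $\|g\|_{\mathcal H}\le\ell^{k+d/2}\|h_0\|_{\mathcal H}$. Also,
$$|h(y)-y_1^k|\le|y|^k\frac{(|y|^2/2)^{n+1}}{(n+1)!}.$$
So on $\operatorname{supp}\rho$, the function $Kg$ is within $C^n/n!$ of $Q(x)=\mathbb E(T_1(x)+\xi_1')^k$. The polynomial $Q$ has degree $kD\in(n,n+D]$ and leading part $((T_1)_{[D]})^k$.

Take $p\in\mathcal P_n$ from (3.2). Then $Q-p$ has the same leading part as $Q$. By (3.1) and Cauchy's estimate,
$$|(T_1)_{[D]}|_S^{\,k}\le C^n\|Q-p\|_\rho\le C^n\big(n^{n/(2D)-\beta n/2}+1/n!\big).$$
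The left side is at least $C^{-n}$. Since infinitely many $n$ are good, $\beta\le1/D$. ∎

## Appendix D. Proof of Theorem 4.2

After rescaling time, we may take $\theta=1$. Let $L=\Delta+b\cdot\nabla$, and let $P_t$ be the Markov semigroup, so that $K=P_\tau$. For bounded continuous $g$, the function $P_tg(x)$ is a smooth solution of $\partial_tv=Lv$ for $t>0$. We begin with three lemmas.

**Lemma D.1 (Spatial derivatives).** *Let $v$ be a smooth solution of $\partial_tv=Lv$ on $[\tau/2,\tau]\times\mathbb R^d$. Let $N\ge1$ and $R=N^{1/(D+1)}$. For $|\alpha|=N$ and $|x|\le R$,*
$$|\partial^\alpha v(\tau,x)|\le C^NR^{DN}\|v\|_{L_2([\tau/2,\tau]\times B_{3R})}.$$

*Proof.* Put $\delta=\epsilon R^{-D}=\epsilon R/N$. For $k\le N+d+1$, define
$$Q_k=[\tau/2+k\delta^2,\tau]\times B_{3R-k\delta}.$$
Fix $\epsilon\in(0,1)$, depending only on $d$ and $\tau$, so that all these sets contain $[3\tau/4,\tau]\times B_{2R}$. On $B_{3R}$ we have $|\partial^\gamma b|\le CR^{D-|\gamma|}$, and in particular $|b|\le C/\delta$.

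Suppose $\partial_ty-Ly=f$. Choose a cutoff $\chi$ that equals $1$ on $Q_{k+1}$, vanishes on the bottom and sides of $Q_k$, and satisfies $|\nabla\chi|^2+|\partial_t\chi|\le C\delta^{-2}$. Multiplying the equation by $\chi^2y$ and integrating by parts gives the energy inequality
$$\delta\|\nabla y\|_{L_2(Q_{k+1})}+\delta\|y(\tau)\|_{L_2(B_{2R})}\le C\big(\|y\|_{L_2(Q_k)}+\delta^2\|f\|_{L_2(Q_k)}\big). \tag{D.1}$$

Let $M_k=\max_{|\alpha|\le k}\delta^{|\alpha|}\|\partial^\alpha v\|_{L_2(Q_{|\alpha|})}$. For $y=\partial^\alpha v$ with $|\alpha|=k\le N+d$, we have
$$f=\sum_{0<\gamma\le\alpha}\binom\alpha\gamma\,\partial^\gamma b\cdot\nabla\partial^{\alpha-\gamma}v.$$
Only terms with $|\gamma|\le D$ occur. Therefore
$$\delta^{k+2}\|f\|_{L_2(Q_k)}\le C\sum_{j=1}^D(N\delta/R)^j\,\delta R^D\,M_k\le CM_k.$$
By (D.1), $M_{k+1}\le CM_k$, and $\delta^{k+1}\|\partial^\alpha v(\tau)\|_{L_2(B_{2R})}\le C^{k+1}M_0$. For $|\alpha|=N$, Sobolev's inequality on the unit ball about $x$ now gives $|\partial^\alpha v(\tau,x)|\le C^N\delta^{-N-d-1}M_0$. The factor $\delta^{-d-1}$ is at most $C^N$. ∎

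For $g\in\mathcal H$, we have $|P_tg|\le\|g\|_{\mathcal H}$. Lemma D.1 and Taylor's formula then show that $Kg$ is the sum of its Taylor series on $\mathbb R^d$, with
$$|(Kg)_{[m]}|_S\le\sum_{|\alpha|=m}\frac{|\partial^\alpha Kg(0)|}{\alpha!}\le C^mm^{-m/(D+1)}\|g\|_{\mathcal H}\qquad(m\geq1). \tag{D.2}$$
In particular, $\omega\le D+1$.

Next we follow the single observable $w$. If $p$ is a polynomial, then $L(wp)=w\tilde p$ with $\deg\tilde p\le\deg p+D+1$. The sum of the absolute values of the coefficients grows by a factor of at most $C(1+\deg p)^2$. Since $\|wx^\alpha\|_{\mathcal H}=\sqrt{\alpha!}$, it follows that
$$\|L^jw\|_{\mathcal H}\le(j+2)^{Cj}. \tag{D.3}$$
Dynkin's formula gives $\partial_t^jP_tw=P_tL^jw$. The entire functions $y_j=KL^jw$ therefore satisfy $Ly_j=y_{j+1}$. Put
$$c(j,m)=|(y_j)_{[m]}|_S.$$

**Lemma D.2 (Time derivatives).** *The function $y_0$ is not constant. For $j\ge0$ and $m\ge1$,*
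$$c(j,m)\le C^{m+j}\,j!\,m^{-m/(D+1)}. \tag{D.4}$$

*Proof.* Let $\Phi=\epsilon|x|^{D+1}$, $d\nu=e^{-\Phi}dx$ and $\tilde b=b+\nabla\Phi$. For complex $f\in C_c^\infty$, integration by parts gives
$$\mathfrak a(f):=-\int(Lf)\bar f\,d\nu=\int|\nabla f|^2d\nu-\int(\tilde b\cdot\nabla f)\bar f\,d\nu,$$
$$\operatorname{Re}\mathfrak a(f)=\int|\nabla f|^2d\nu+\tfrac12\int(\operatorname{div}\tilde b-\tilde b\cdot\nabla\Phi)|f|^2d\nu.$$
By Assumption 2, for small $\epsilon>0$ the last weight is at least $|x|^{2D}/C-C$. Since $|\tilde b|^2\le C(1+|x|^{2D})$, we obtain
$$|\operatorname{Im}\mathfrak a(f)|\le C_1\big(\operatorname{Re}\mathfrak a(f)+C_2\|f\|_\nu^2\big).$$

A densely defined closed form with this property generates a semigroup that is holomorphic in a sector depending only on $C_1$, with norm at most $e^{C_2\operatorname{Re}t}$ [18, Theorems VI.2.1 and IX.1.24]. Apply this on $B_l$ with Dirichlet boundary conditions. The resulting semigroup is that of the diffusion killed on leaving $B_l$. As $l\to\infty$, its action on $w$ converges boundedly to $P_tw$ for $t>0$, because the process does not explode. By Vitali's theorem, $t\mapsto P_tw\in L_2(\nu)$ is holomorphic in the same sector and obeys the same bound. Cauchy's inequality then gives
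$$\|P_tL^jw\|_\nu\le C^{j+1}j!\qquad(\tau/2\le t\le\tau).$$

Apply Lemma D.1 to $v=P_tL^jw$ with $N=m$. Since $e^\Phi\le C^m$ on $B_{3R}$, this yields (D.4). Finally, if $P_\tau w$ were constant, then $P_tw$ would equal that constant for $t\ge\tau$. By analyticity it would do so for all $t>0$, which contradicts $P_tw\to w$ as $t\to0$. ∎

The next lemma shows that (D.2) is attained, up to exponential factors, in every window of $D+1$ consecutive degrees.

**Lemma D.3 (No gaps).** *For every large $n$, there are $g_n\in\mathcal H$ and $m\in(n,n+D+1]$ such that*
$$\|g_n\|_{\mathcal H}\le C^n,\qquad|(Kg_n)_{[m]}|_S\ge C^{-n}n^{-n/(D+1)}.$$

*Proof. (Step 1)* Let $p$ be a real homogeneous polynomial of degree $m\ge1$. Its radial derivative on the unit sphere is $mp$. Its restriction to a great circle is a trigonometric polynomial of degree at most $m$, so Bernstein's inequality gives $|\partial_ip|_S\le2m|p|_S$.

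At a point $x$ of the sphere where $|p|$ is largest, the tangential gradient vanishes, and so $\nabla p(x)=mp(x)x$. Evaluating $b_{[D]}\cdot\nabla p$ at this point and using Assumption 2, we obtain
$$|b_{[D]}\cdot\nabla p|_S\ge C^{-1}m|p|_S. \tag{D.5}$$

*(Step 2)* The homogeneous part of degree $m+D-1$ of the equation $Ly_j=y_{j+1}$ reads
$$b_{[D]}\cdot\nabla(y_j)_{[m]}=(y_{j+1})_{[m+D-1]}-\Delta(y_j)_{[m+D+1]}-\sum_{i=1}^Db_{[D-i]}\cdot\nabla(y_j)_{[m+i]}.$$
By Step 1, for $m\ge1$,
$$c(j,m)\le C\max\Big\{\frac{c(j+1,m+D-1)}m,\ \ m\,c(j,m+D+1),\ \ \max_{1\le i\le D}c(j,m+i)\Big\}. \tag{D.6}$$

*(Step 3)* By Lemma D.2, $c(0,m_0)>0$ for some $m_0\ge1$. Let $n\ge m_0$. Starting at $(0,m_0)$, apply (D.6) repeatedly, moving each time to a pair that attains the maximum. Stop when the degree first exceeds $n$. Every move raises the degree, so there are at most $n$ moves. The final pair $(j,m)$ satisfies $j\le n$ and $n<m\le n+D+1$.

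Exactly $j$ moves use the first term of (D.6). They start from distinct positive degrees, so together they contribute a factor of at most $1/j!$. If $l$ moves use the second term, they contribute at most $n^l$. Counting degrees gives $(D-1)j+(D+1)l\le n+D$. Therefore
$$c(0,m_0)\le C^n\,n^{(n-(D-1)j)/(D+1)}\,\frac{c(j,m)}{j!}. \tag{D.7}$$

*(Step 4)* Inserting (D.4) into (D.7) gives $c(0,m_0)\le C^nn^{-(D-1)j/(D+1)}$. Hence $j\le Cn/\log n$. By (D.3), the function $g_n=L^jw$ has norm at most $C^n$. Finally, (D.7) itself gives $c(j,m)\ge C^{-n}n^{-n/(D+1)}$. ∎

**Proof of Theorem 4.2(a).** The lower bound on $\underline\beta$ follows from $\omega\le D+1$ and Theorem 3.3.

For the upper bound, let $0<\beta<\overline\beta$. Fix $a\in[0,1/q]$ with $a<1/(D+1)$, and an integer $A\ge2$ with $A(1/(D+1)-a)\ge1$. Let $n$ be large and $\beta$-good. Take $g_n$ and $m$ from Lemma D.3, and $p\in\mathcal P_n$ from (3.2) applied to $g_n$.

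Let $Q$ be the Taylor polynomial of $Kg_n$ of degree $An$, and put $r=r_0n^a$. By (D.2), on $B_r$ we have
$$|Kg_n-Q|\le C^n\sum_{k>An}\big(Cn^{a-1/(D+1)}\big)^k\le C^nn^{-n}.$$
Thus $\|(Q-p)\mathbf 1_{B_r}\|_\rho\le C^nn^{-\beta sn}$. Since $n<m\le An$, we have $(Q-p)_{[m]}=(Kg_n)_{[m]}$. Lemma D.3, inequality (3.1) in degree $An$, and Cauchy's estimate at radius $r$ now give
$$C^{-n}n^{-n/(D+1)}\le|(Kg_n)_{[m]}|_S\le C^nn^{-(\beta s+a)n}.$$
This holds for infinitely many $n$, so $\beta s+a\le1/(D+1)$. Letting $a$ tend to $\min\{1/q,1/(D+1)\}$ completes the proof. ∎

**Proof of Theorem 4.2(b).** The invariant density $\pi$ solves $\operatorname{div}(\nabla\pi-b\pi)=0$. For $R\ge1$, we have $|b|\le CR^D$ on $B_{5R}$. Harnack's inequality [19, Theorem 8.20] therefore holds with one constant on all balls of radius $R^{-D}$ centered in $B_R$. A chain of $O(R^{D+1})$ such balls joins $0$ to any point of $B_R$, and so
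$$\pi(x)\ge C^{-1}e^{-C|x|^{D+1}}.$$
The invariant measure thus dominates a multiple of a measure with tail index $D+1$. By part (a) and (2.2), $\overline\beta=0$. ∎

## Appendix E. Proof of Theorem 5.1

Write $\phi_t=\phi(x_t)$ and $\phi_t^+=\phi(x_t^+)$. Both are unit vectors.

*(Step 1) Part (a).* On the orthogonal complement of $\phi_t$, the operator $\widetilde U_{t+1}$ equals $(1-\lambda\eta_t)U_t$. In the direction of $\phi_t$,
$$\|\widetilde U_{t+1}\phi_t\|^2=\|(1-\lambda\eta_t-\eta_t)U_t\phi_t+\eta_t\phi_t^+\|^2\le(1-\eta_t)\|U_t\phi_t\|^2+\eta_t.$$
Orthogonal projection does not increase the norm, so $\|U_{t+1}\|_{\mathrm{HS}}^2\le\|U_t\|_{\mathrm{HS}}^2+1$. Hence $\|U\|_{\mathrm{HS}}^2\le t$, and $\mathcal E(U)\ge\mathcal A(\nu)-\nu t$ for every $\nu>0$. For small $\nu$ we have $\mathcal A(\nu)\ge\nu^\beta$. Choosing $\nu^{1-\beta}=1/(2t)$ proves (a).

*(Step 2) The lower bound in (b).* Let $u_{t,i}=\int e_i(x)(\mathbb EU_t)\phi(x)\,d\rho$. By independence,
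$$u_{t+1,i}=(1-\lambda\eta_t-\eta_t\sigma_i)u_{t,i}+\eta_t\sigma_i\mu_i.$$
So $u_{t,i}$ is a multiple of $\mu_i$ with coefficient in $[0,t\sigma_i]$, and the same holds for the averaged iterate. Put $\nu=1/(2t)$. By Jensen's inequality, both expected errors are at least $\frac14\sum_{\sigma_i\le\nu}\|\mu_i\|^2$.

For $\epsilon>0$, splitting (A.1) at $\sigma_i=\nu$ gives
$$\sum_{\sigma_i\le\nu}\|\mu_i\|^2\ge\mathcal A(\nu^{1+\epsilon})-2\nu^\epsilon\mathcal A(\nu)=\nu^{(1+\epsilon)\beta_\star+o(1)},$$
where the last step uses $\beta_\star<1$. Now let $\epsilon\to0$.

*(Step 3) The upper bound in (b).* Write $U_t=Y_t+Z_t$. Here $Y_t$ and $Z_t$ follow the same recursion from $0$, with $\phi_t^+$ replaced by $\mu(x_t)$ and by $\zeta_t=\phi_t^+-\mu(x_t)$, respectively.

For any Hilbert–Schmidt $V$, expanding the square gives
$$\|Y_{l+1}-V\|_{\mathrm{HS}}^2\le\|Y_l-V\|_{\mathrm{HS}}^2+\tfrac12\|\mu(x_l)-V\phi_l\|^2-\tfrac14\|\mu(x_l)-Y_l\phi_l\|^2.$$
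Sum over $l<t$, take expectations, use convexity and minimize over $V$. This yields $\mathbb E\,\mathcal E(\overline Y_t)\le4\mathcal A(1/t)$.

Let $\Sigma=\mathbb E[\phi_l\otimes\phi_l]$. Given $x_l$ and the past, $\zeta_l$ has mean zero and second moment at most $1$. If $\mathbb EZ_l^*Z_l\preceq I$, then
$$\mathbb EZ_{l+1}^*Z_{l+1}\preceq\mathbb E\big(I-\tfrac12\phi_l\otimes\phi_l\big)^2+\tfrac14\Sigma=I-\tfrac12\Sigma.$$
So $\mathbb EZ_l^*Z_l\preceq I$ for all $l$. Now write
$$Z_{l+1}=Z_l\big(I-\tfrac12\Sigma\big)+\tfrac12N_l,\qquad N_l=\zeta_l\otimes\phi_l-Z_l(\phi_l\otimes\phi_l-\Sigma).$$
The $N_l$ are martingale differences, and $\mathbb EN_l^*N_l\preceq2\Sigma$. Unrolling the recursion gives $\overline Z_t=t^{-1}\sum_{l<t}N_lG_l$, where $G_l=\frac12\sum_{0\le j<t-1-l}(I-\frac12\Sigma)^j$. On the eigenvector of $\Sigma$ with eigenvalue $\sigma_i$, the operator $G_l$ acts by a number in $[0,\min\{t,1/\sigma_i\}]$. Hence, for every $a\in(0,1)$,
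$$\mathbb E\int\|\overline Z_t\phi(x)\|^2d\rho\le\frac2t\sum_i\min\{1,t\sigma_i\}^2\le2t^{a-1}\sum_i\sigma_i^a.$$
The last sum is finite by Lemma 3.2. Therefore
$$\mathbb E\,\mathcal E(\overline U_t)\le8\mathcal A(1/t)+t^{-1+o(1)}=t^{-\beta_\star+o(1)}.\qquad∎$$
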